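\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{center}
{\bf\LARGE The computational price of statistical efficiency\\[2mm] for least-squares}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Raskutti and Mahoney showed that sketching an $n\times p$ least-squares problem to $r$ rows inflates the residual by a factor $1+O(p/r)$, but the prediction error by a factor of order $n/r$. We ask whether some other algorithm can do better in the same time. For $q\le p$ responses and $n\ge p^{\omega-1}$, we prove that the optimal number of arithmetic operations for this accuracy is $np+\M(r,p,q)$, up to a factor $p^{o(1)}$. Here $n$ is polynomial in $p$, and $\M(r,p,q)$ is the cost of multiplying an $r\times p$ matrix by a $p\times q$ matrix exactly. The answer is the same for worst-case error, residual efficiency and prediction efficiency. The lower bound holds for all randomized algebraic computation trees and uses no hardness conjecture. In particular, with $p$ responses, sketch-and-solve has the optimal exponent at every accuracy, and constant prediction efficiency is as expensive as exact least-squares. We also prove a computational Gauss--Markov theorem: for a broad class of linear unbiased estimators, the cost $\M(r,p,q)$ is already necessary on standard Gaussian designs. Finally, leverage scores of relative accuracy $\kappa\gtrsim p^{-1/2}$ cost $\M(n,p,\kappa^{-2})$. The main tool shows that, on suitable inputs, a fast algorithm is statistically no more informative than a small number of linear measurements.
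\end{abstract}

\section{Introduction}

Sketching speeds up least-squares (LS) by replacing $n$ observations with $r\ll n$ random rows or combinations of rows. Raskutti and Mahoney~\cite{RM} showed that the loss depends strongly on how it is measured. The fit to the observed data is nearly optimal once $r$ is somewhat larger than the dimension $p$. As an estimate in a linear model, however, the sketched solution is typically no better than one computed from $r$ observations.

Since the purpose of a sketch is to save time, one would like to know whether this loss is a defect of sketching or a price that every equally fast algorithm must pay. In this paper we answer that question in the arithmetic model of computation.

\subsection{Overview of the problem}

The input is a design $X\in\R^{n\times p}$ of rank $p$ and a matrix $Y\in\R^{n\times q}$ of $q$ responses. The ordinary LS solution is
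\[
\beta_{OLS}=\arg\min_{\beta\in\R^{p\times q}}\|Y-X\beta\|_F^2 .
\]
From the algorithmic perspective, $Y$ is arbitrary. From the statistical perspective,
\begin{equation}\label{eq:model}
Y=X\beta+\epsilon ,
\end{equation}
where $\epsilon$ has independent $N(0,1)$ entries. The criteria of~\cite{RM} are the worst-case error (WC), the residual efficiency (RE) and the prediction efficiency (PE). That paper takes $q=1$. Its bounds carry over to any $q$, because a sketch treats all responses alike. The optimal running time does depend on $q$, and we study the range $1\le q\le p$.

\subsection{Prior results}

For leverage-based sampling and for random projections, the WC and RE ratios are $1+O(p/r)$ and the PE ratio is $O(n/r)$, up to logarithmic factors~\cite{DMMS,RM}. Dobriban and Liu~\cite{DL} computed asymptotically exact values. Pilanci and Wainwright~\cite{PW} proved that no estimator based on one sketch $(SX,SY)$ improves on $n/r$, if $S$ satisfies an isotropy condition. Epperly and Webber~\cite{EW} identified the minimax-optimal random embedding for sketch-and-solve. There are also lower bounds on streaming space~\cite{CW}, on the number of observed responses~\cite{DCMW}, and on matrix--vector products for linear systems~\cite{DEM}.

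Each of these lower bounds restricts how the data are accessed, and such restrictions matter. Iterating with a sketched preconditioner~\cite{RT,PW} attains full efficiency for one response, in nearly linear time when $n\gg p$. So these bounds leave open what accuracy a given amount of computation can buy.

\subsection{Our approach and main results}

Section~\ref{sec:framework} sets up the model and states our main structural result. We hide a random matrix $N$ behind a very large low-rank matrix. We show that an algorithm then learns about $N$ only what some collection of linear measurements would reveal, and that it pays for these measurements with an exact matrix multiplication.

Section~\ref{sec:main} draws three conclusions. First, any algorithm with the accuracy of an $r$-row sketch, in any of the three criteria, needs about $np+\M(r,p,q)$ operations. A combination of known methods attains this. Second, for linear unbiased estimators of moderate algebraic degree, the term $\M(r,p,q)$ is necessary even when $X$ is standard Gaussian. Third, the random projection method for approximating leverage scores has the optimal exponent. Section~\ref{sec:discussion} discusses the limits of these results. All proofs are in the Appendix.

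\subsection{Additional related work}

Several \emph{exact} problems of linear algebra are known to be as hard as matrix multiplication~\cite{BS,BKL}. The closest in technique to our work is Andrews' lower bound for polynomials that vanish on low-rank matrices~\cite{And}. These arguments start from an algebraic identity satisfied by the answer, and a risk bound supplies no such identity. For covariance estimation, Cheng, Diakonikolas, Ge and Woodruff~\cite{CDGW} gave evidence that rectangular matrix multiplication is a bottleneck, by ruling out oblivious sketches.

We borrow several classical ideas. Hessian rank was used as a complexity measure by Mignon and Ressayre~\cite{MR}. The flatness of level sets of a degenerate gradient map is due to Hartman and Nirenberg~\cite{HN}, and our volume-preserving maps are relatives of the quasi-translations of Gordan and Noether~\cite{GN}. Lemma~\ref{lem:rect} is a form of Sch\"onhage's partial matrix multiplication~\cite{Sch}. The passage from Fisher information to mutual information follows~\cite{ALPC}.

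\section{General framework and structural results}\label{sec:framework}

Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\ip{\cdot}{\cdot}$ is the entrywise inner product.

\subsection{A statistical-computational framework}

A deterministic algorithm of \emph{cost} $T$ is an algebraic computation tree~\cite{BO} with at most $T$ steps on every path. A step performs one of $+,-,\times,\div,\sqrt{\ }$, branches on a sign, or writes one output. Operands are input entries, arbitrary real constants, or earlier results. Illegal divisions and roots are excluded by sign tests. A randomized algorithm is a measurable family of such trees indexed by a random \emph{seed}. Its output $\bh$ may be biased and may depend nonlinearly on $Y$.

For a fixed seed, and with expectations over $\epsilon$ in~\eqref{eq:model}, put
\[
C_{PE}=\frac{\E\|X(\bh-\beta)\|_F^2}{pq},\qquad
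C_{RE}=\frac{\E\|Y-X\bh\|_F^2}{(n-p)q}.
\]
The denominators are the corresponding values for $\beta_{OLS}$. For $p\le r\le n$ we consider three \emph{guarantees at level $r$}. Each is required to hold with probability at least $0.7$ over the seed.
\begin{itemize}
\item[(WC)] For each fixed $(X,Y)$: \ $\|Y-X\bh\|_F^2\le(1+p/r)\|Y-X\beta_{OLS}\|_F^2$.
\item[(RE)] For each fixed $(X,\beta)$: \ $C_{RE}\le 1+p/r$.
\item[(PE)] For each fixed $(X,\beta)$: \ $C_{PE}\le 1+n/r$.
\end{itemize}
Our general lower bound uses only the following common consequence.

\begin{lemma}\label{lem:weak}
Under any one of these guarantees, for all $(X,\beta)$,
\begin{equation}\label{eq:weak}
\Prob\big(\|X(\bh-\beta)\|_F^2\le 40\,npq/r\big)\ge 1/2 ,
\end{equation}
where the probability is over the seed and the noise.
\end{lemma}

Let $\omega(x,y,z)$ be the exponent of multiplying a $p^x\times p^y$ matrix by a $p^y\times p^z$ matrix, and let $\omega=\omega(1,1,1)$. For real $a,b,d\ge1$ define
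\[
\M(a,b,d)=\exp\omega(\log a,\log b,\log d).
\]
When $a,b,d$ are polynomial in $p$, a product of this shape takes $\M(a,b,d)\,p^{o(1)}$ operations. The \emph{rank} of a trilinear form is the least number of products of three linear forms that sum to it. Its \emph{border rank} is the least $L$ such that it is a limit of forms of rank at most $L$. Border rank does not increase under linear substitutions or limits. We use three standard facts~\cite{BCS,LR}.
\begin{itemize}
\item[(M1)] For integers $a,b,d$, the form $\ip{HK}{w}$ on $\R^{a\times b}\times\R^{b\times d}\times\R^{a\times d}$ has border rank at least $\M(a,b,d)$.
\item[(M2)] $\M$ is symmetric and nondecreasing, and $\M(\lambda a,b,d)\le\lambda\M(a,b,d)$ for $\lambda\ge1$.
\item[(M3)] $\omega(\cdot,\cdot,\cdot)$ is convex and positively homogeneous. With symmetry, this gives $\M(\lambda a,b,d/\lambda)\ge\M(a,b,d)$ for $a\ge d\ge\lambda\ge1$.
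\end{itemize}

\subsection{Structural results on fast algorithms}

Consider inputs of the form
\begin{equation}\label{eq:mask}
(A,\ tAB+N),\qquad A\in\R^{n\times k},\quad B\in\R^{k\times d},\quad N\in\R^{n\times d},\quad t\to\infty .
\end{equation}
For a subspace $W\subseteq\R^{n\times d}$, let $\mathcal T_W$ be the trilinear form $\ip{HK}{w}$ on $\R^{n\times k}\times\R^{k\times d}\times W$. It describes the task of computing those linear measurements of a matrix product that lie in $W$.

\begin{lemma}\label{lem:struct}
Run a deterministic algorithm of cost $T$ on~\eqref{eq:mask}. For almost every $(A,B)$ there is an open set $\mathcal O\subseteq\R^{n\times d}$ of full measure, partitioned into affine subspaces $N+W(N)^\perp$ called \emph{fibers}, with the following properties.
\begin{itemize}
\item[(a)] Each output has a limit in $[-\infty,\infty]$ as $t\to\infty$, and the limit is constant on each fiber.
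\item[(b)] For every $N\in\mathcal O$, the form $\mathcal T_{W(N)}$ has border rank at most $12T$.
\item[(c)] Let $N=\Lambda z$, where $z$ is standard Gaussian and $\Lambda$ is any invertible linear map. Let $\Pi$ be the orthogonal projector onto $\Lambda^TW(N)$, let $P=I-\Pi$, and let $\F$ be the $\sigma$-field generated by the fiber containing $N$. Conditionally on $\F$, the vector $\Pi z$ is fixed and $Pz\sim N(0,P)$.
\end{itemize}
\end{lemma}

Part (b) says that measuring $N$ requires removing the mask $AB$ from the measurements. Part (c) deals with adaptivity. The space $W(N)$ depends on the data, so its choice could conceivably carry a great deal of information. Nevertheless, the conditional law is exactly what it would be had $W(N)$ been fixed in advance.

The next lemma converts (b) into a bound in terms of $\M$.

\begin{lemma}\label{lem:rect}
Let $W\subseteq\R^{n\times q}$ have dimension $\rho$, and let $r\ge q$. The border rank of $\mathcal T_W$ is at least
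\[
\min\Big\{1,\frac{\rho}{rq}\Big\}\,\frac{\M(r,k,q)}{1+\log q}.
\]
\end{lemma}

\section{Main theoretical results}\label{sec:main}

In Theorems~\ref{thm:lower}--\ref{thm:gm} we assume that $p\ge2$, $n\ge16p$ and $1\le q\le p\le r\le n$.

\subsection{Arbitrary estimators}

\begin{theorem}\label{thm:lower}
A randomized algorithm that satisfies any one of (WC), (RE) and (PE) at level $r$ has cost
\[
T\ \ge\ c\Big(np+\frac{\M(r,p,q)}{\log(2q)}\Big).
\]
\end{theorem}

The matching upper bound combines a Hadamard sketch~\cite{DMMS} with preconditioned iteration~\cite{RT,PW}. Its ingredients are known, and we include it to establish tightness.

\begin{theorem}\label{thm:upper}
If $n$ is polynomial in $p$, one algorithm of cost $\big(np+p^\omega+\M(r,p,q)\big)p^{o(1)}$ satisfies all three guarantees at level $r$.
\end{theorem}

The two theorems together determine the trade-off for tall problems.

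\begin{corollary}\label{cor}
Let $n=\lceil p^x\rceil$, $r=\lceil p^y\rceil$ and $q=\lceil p^z\rceil$, where $0\le z\le1\le y\le x$, $x>1$ and $x\ge\omega-1$. For each of (WC), (RE) and (PE), the optimal cost at level $r$ is
\[
p^{\,\max\{x+1,\ \omega(y,1,z)\}+o(1)} .
\]
\end{corollary}

We record four consequences.
\begin{itemize}
\item For $q=p$, plain sketch-and-solve costs $(np+\M(r,p,p))p^{o(1)}$. It therefore has the optimal exponent for every $r$, and iterating cannot improve that exponent.
\item Constant prediction efficiency has the same exponent as computing $X^TY$ exactly. For $q=p$ this is the exponent of computing $\beta_{OLS}$ from the normal equations.
\item Constant prediction efficiency is available in time $(np)^{1+o(1)}$ if and only if $\omega(x,1,z)=x+1$. This holds for one response, which is why iteration escapes the $n/r$ loss there.
\item Recent preprints give $\omega\le9/4$~\cite{OAI1} and new rectangular bounds~\cite{Uz}, and a later one announces $\omega=9/4$~\cite{OAI2}. Our proofs use none of these. Granting that equality, (M3) gives $\omega(y,1,1)\ge3(y+2)/4$. Hence for $q=p$ and $5/4\le x<2$, no algorithm of cost $(np)^{1+o(1)}$ can guarantee $C_{PE}\le p^{(2-x)/3-\delta}$ for a fixed $\delta>0$.
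\end{itemize}

The hard instances for Theorem~\ref{thm:lower} have unbounded condition number and unbounded coefficients. The guarantees and costs of the usual sketches are uniform in both, so the comparison is fair. Some such feature is also unavoidable in this model. If the data and the inverse of $X^TX$ are polynomially bounded, a tree can round the data with $O(np\log n)$ sign tests and look up the answer.

\subsection{Linear unbiased estimators on Gaussian designs}

For estimators of the kind studied in~\cite{RM}, ill-conditioning is not needed. A \emph{linear unbiased formula of degree $D$} is a family of linear maps $L(X):\R^{n\times q}\to\R^{p\times q}$ with $L(X)(X\beta)=\beta$ for all $\beta$. Its entries are polynomials in $X$ of degree at most $D$ over a common denominator of degree at most $D$. The map may mix different responses, so it may use approximate matrix multiplication internally.

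\begin{theorem}\label{thm:gm}
Let $X$ have independent $N(0,1)$ entries. Consider a randomized algorithm of cost $T$, and for each seed a list of at most $e^{crq}$ linear unbiased formulas of degree $D\ge1$. Suppose that, with probability at least $1/2$ over $X$ and the seed, the map $Y\mapsto\bh$ equals $L(X)$ for a formula in the list, and $C_{PE}\le1+n/r$. Then
\[
T\ \ge\ \frac{c\,\M(r,p,q)}{\log(2q)\,\log(nD)} .
\]
\end{theorem}

The Gauss--Markov theorem identifies the least variance of a linear unbiased estimator. Theorem~\ref{thm:gm} bounds the cost of coming within a given factor of it. For random projections and for the algorithm of Theorem~\ref{thm:upper}, the list has one element and $D$ is polynomial in $n$. Sampling $s$ rows by leverage scores, with or without rescaling, uses at most $n^s$ formulas of polynomial degree. It is covered once $q\ge C(s/r)\log n$.

\subsection{Leverage scores}

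The sampling methods of~\cite{RM} start from the leverage scores $\ell_i$, which are the diagonal entries of $X(X^TX)^{-1}X^T$. Lemma~\ref{lem:struct} also determines the cost of approximating them.

\begin{theorem}\label{thm:lev}
There is a constant $c_0>0$ with the following property. Let $1\le d\le p/2$, $n\ge p/c_0$ and $\kappa=c_0/\sqrt d$. Suppose that for every $X$ of rank $p$, with probability at least $0.7$, an algorithm returns numbers with $|\tilde\ell_i-\ell_i|\le\kappa\ell_i$ for all $i$. Then its cost is at least $c\,\M(n,p,d)/\log(2d)$.
\end{theorem}

The standard method~\cite{SS,DMMW} estimates the row norms of the hat matrix by a random projection. It can be implemented by regressing $O(\kappa^{-2}\log n)$ Gaussian responses on $X$ with preconditioned iteration, at cost $(\M(n,p,\kappa^{-2})+p^\omega)p^{o(1)}$. By Theorem~\ref{thm:lev}, this exponent is optimal for polynomial $n\ge p^{\omega-1}$.

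\section{Discussion and conclusion}\label{sec:discussion}

At a given level $r$, the algorithmic and statistical criteria of~\cite{RM} take very different values but have the same arithmetic cost. With few responses, the cost of reading the data dominates and the $n/r$ loss can be avoided. Once $\M(n,p,q)$ is polynomially larger than $np$, every polynomial saving in time costs a polynomial factor in efficiency, and sketching followed by iteration makes this exchange optimally.

Several questions remain open. We do not determine the exponent for $q>p$ or for sparse designs. Our bounds count exact real operations and say nothing about bit complexity. Finally, neither lower bound for LS covers biased estimators on well-conditioned data with bounded coefficients. That case appears to require lower bounds for approximate matrix multiplication itself.

\appendix

\section{Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:weak}}

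Let $U$ be an orthonormal basis for the columns of $X$. We have
\[
\|Y-X\bh\|_F^2=\|Y-X\beta_{OLS}\|_F^2+\|X(\bh-\beta_{OLS})\|_F^2,\qquad X(\beta_{OLS}-\beta)=UU^T\epsilon .
\]
Under (WC), for each $\epsilon$, with probability at least $0.7$,
\[
\|X(\bh-\beta)\|_F^2\le2(p/r)\|\epsilon\|_F^2+2\|U^T\epsilon\|_F^2 .
\]
The right side has mean at most $4npq/r$. Under (RE) or (PE), each good seed has $\E\|X(\bh-\beta)\|_F^2\le4npq/r$. In every case Markov's inequality gives~\eqref{eq:weak}, since $0.7\cdot0.9>1/2$. \qed

\subsection{Intermediate results}

The first result is a local version of the Baur--Strassen bound~\cite{BS}.

\begin{lemma}\label{lem:third}
Suppose that, near a point, $f$ is computed by affine operations and $L$ univariate analytic gates. Then the third derivative of $f$ at that point, as a trilinear form, has rank at most $3L$.
\end{lemma}

\begin{proof}
Let $v^1,\dots,v^L$ be the arguments of the gates, and let subscripts denote derivatives in directions $x,y,z$. A gate $u=g(v)$ satisfies
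\[
u_{xy}=g'v_{xy}+g''v_xv_y,\qquad
u_{xyz}=g'v_{xyz}+g''(v_{xy}v_z+v_{xz}v_y+v_{yz}v_x)+g'''v_xv_yv_z .
\]
By induction, the second derivative of every computed value lies in the span of the forms $v^j_xv^j_y$. By a second induction, every third derivative has the form
\[
\sum_{j\le L}\big(v^j_xv^j_y\,a_j(z)+v^j_x\,b_j(y)\,v^j_z+c_j(x)\,v^j_yv^j_z\big)
\]
with $a_j,b_j,c_j$ linear.
\end{proof}

A product is a linear combination of two squares, and a quotient is a product with a reciprocal. So each step of an algorithm uses at most three univariate gates.

\begin{lemma}\label{lem:var}
In the setting of Lemma~\ref{lem:struct}(c), let $\xi=z^TQz$ with $Q$ symmetric. Then
\[
\Var(\xi\mid\F)\ge2\|Q\|_F^2-4\tr(Q^2\Pi),\qquad \Var\big(\E[\xi\mid\F]\big)\le4\,\E\tr(Q^2\Pi).
\]
\end{lemma}

\begin{proof}
The conditional variance equals $2\|PQP\|_F^2+4\|PQ\Pi z\|^2$. Moreover,
\[
\|Q\|_F^2=\|PQP\|_F^2+\|\Pi Q\|_F^2+\|PQ\Pi\|_F^2\le\|PQP\|_F^2+2\tr(Q^2\Pi).
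\]
This gives the first bound. The second follows from $\Var\xi=2\|Q\|_F^2$ and the law of total variance.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:struct}}

\paragraph{Step 1: expansion in $t$.}
Write $x=(A,B,N)$. Call $v(t,x)$ \emph{expandable} on a connected open set $\Omega$ if
\[
v=\eta^{-j}f(\eta,x),\qquad \eta=t^{-1/e},
\]
for integers $j$ and $e\ge1$, with $f$ real analytic near $\{0\}\times\Omega$. Statements about $t$ are meant for all $t$ beyond a threshold that is uniform on compact subsets of $\Omega$. The Taylor coefficients of $f$ in $\eta$ are the \emph{coefficients} of $v$. If they all vanish identically, then $v=0$. Otherwise the first that does not is the \emph{leading coefficient}.

We walk down the tree and split the $x$-space as we go. A piece is described by connected open sets $\Omega_0\supseteq\dots\supseteq\Omega_l$, where $\Omega_0$ is the whole space, and by functions $\varphi_1,\dots,\varphi_l$. Let $\mathcal R_i$ be the algebra of functions on $\Omega_i$ generated by the coordinates of $x$ and by $\varphi_1^{\pm1/2},\dots,\varphi_i^{\pm1/2}$. We maintain two properties.
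\begin{itemize}
\item[(i)] $\varphi_i\in\mathcal R_{i-1}$, and $\Omega_i$ is a connected component of $\{x\in\Omega_{i-1}:\varphi_i>0\}$.
\item[(ii)] All $x\in\Omega_l$ have followed the same path so far, and every value computed on it is expandable with coefficients in $\mathcal R_l$.
\end{itemize}
These hold initially and are preserved by $+,-,\times$. Call an operand $v$ \emph{critical} if it is a divisor, a radicand, a tested value or an output. If $v=0$, no splitting is needed, and we replace $\sqrt v$ by the constant $0$. Otherwise let $f_0$ be its leading coefficient. Discard the zero set of $f_0$, which is null by analyticity. Treat each component of the remainder as a new piece $\Omega_{l+1}$, with $\varphi_{l+1}=\pm f_0>0$. There
\begin{equation}\label{eq:lead}
v=\pm\eta^{-j}\varphi_{l+1}\,(1+\eta g),
\end{equation}
where $g$ is analytic and has coefficients in $\mathcal R_{l+1}$. So the sign of $v$ is fixed. The binomial series gives (ii) for $1/v$ and, after doubling $e$, for $\sqrt v$.

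The final pieces, which we call \emph{cells}, are countably many and cover almost every $x$. Each has $l\le T$. By induction, each $\mathcal R_i$ is closed under differentiation.

\paragraph{Step 2: definition of $W$.}
By Fubini's theorem, for almost every $(A_0,B_0)$ the slices of the cells cover almost every $N$. Fix such a pair, a cell, and a connected component $\Omega'$ of its slice. Consider the functions
\[
\psi=\sum_{i\le l}(a_i\varphi_i+b_i\varphi_i^2),\qquad a_i,b_i\in\R .
\]
Below, $\nabla$ denotes differentiation in $N$ at $(A_0,B_0)$. Choose the coefficients so that the largest rank $\rho$ of $\nabla^2\psi$ on $\Omega'$ is as large as possible. The set $\mathcal O'\subseteq\Omega'$ where this rank is attained is open, and has full measure in $\Omega'$ by analyticity. On it, define $W(N)$ to be the range of $\nabla^2\psi(N)$. Let $\mathcal O$ be the union of all the sets $\mathcal O'$.

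\paragraph{Step 3: proof of (b).}
Let $N_0\in\mathcal O'$. Let $\tilde v_i$ be the critical operand that produced $\varphi_i$, divided by the factor $\pm\eta^{-j}$ in~\eqref{eq:lead}. Put $F_t=\sum_i(a_i\tilde v_i+b_i\tilde v_i^2)$. For fixed large $t$, this is a function of the input. Near $(A_0,tA_0B_0+N_0)$ it is computed with at most $4T$ univariate analytic gates. As a function of $x$, it converges to $\psi$ locally uniformly, together with all derivatives.

Let $s=\sqrt t$ and substitute
\[
A=A_0+H/s,\qquad B=B_0+K/s,\qquad N=N_0+V-HK .
\]
The product $HK$ cancels in the input, which becomes
\[
\big(A_0+H/s,\ \ tA_0B_0+sHB_0+sA_0K+N_0+V\big).
\]
This is affine in $(H,K,V)$. By Lemma~\ref{lem:third}, the part of the Taylor series of $F_t$ that is trilinear in $(H,K,V)$ has rank at most $12T$. As $t\to\infty$, it converges to the trilinear part of $\psi(A_0,B_0,N_0+V-HK)$, which is
\[
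-\ip{HK}{\nabla^2\psi(N_0)V}.
\]
Since $\nabla^2\psi(N_0)V$ ranges over $W(N_0)$, this proves (b).

\paragraph{Step 4: the fibers, and proof of (a).}
Suppose that $S$ and $S'$ are symmetric, and that $S$ has maximal rank among the matrices $S+\delta S'$. Then $v^TS'v=0$ for $v\in\ker S$. Otherwise, for small $\delta\ne0$, the form $S+\delta S'$ would be nondegenerate on $\mathrm{range}(S)\oplus\R v$.

Apply this with $S=\nabla^2\psi(N)$, first to $S'=\nabla^2\varphi_i$ and then to $S'=\nabla^2(\varphi_i^2)=2\varphi_i\nabla^2\varphi_i+2\nabla\varphi_i\nabla\varphi_i^T$. We obtain
\begin{equation}\label{eq:grad}
\nabla\varphi_i(N)\in W(N)\qquad\text{for all }N\in\mathcal O',\ i\le l .
\end{equation}

Fix $N\in\mathcal O'$ and let $\mathcal L=N+W(N)^\perp$. By the constant rank theorem, $\nabla\psi$ maps a neighborhood of $N$ onto a $\rho$-dimensional manifold. Its level set through $N$ is locally a connected manifold of codimension $\rho$. At a point $N'$ of this level set, $W(N')$ is the tangent space of the image manifold at $\nabla\psi(N)$, so $W(N')=W(N)$. The Hessian is symmetric, so the tangent space of the level set is $W(N)^\perp$ at all its points. Thus the level set is an open piece of $\mathcal L$. By~\eqref{eq:grad}, each $\varphi_i$ is constant on this piece.

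We extend this to all of $\mathcal L$ by induction. Suppose that $\mathcal L$ lies in the slice of $\Omega_{i-1}$, and that $\varphi_1,\dots,\varphi_{i-1}$ are constant on it. By (i), $\varphi_i$ is a polynomial on $\mathcal L$. It is a positive constant on an open piece, and hence on all of $\mathcal L$. As $\mathcal L$ is connected, it lies in the slice of $\Omega_i$.

Therefore $\mathcal L\subseteq\Omega'$, and every element of $\mathcal R_l$ is a polynomial on $\mathcal L$. In particular $\nabla\psi$ is constant on $\mathcal L$, and $\nabla^2\psi$ is polynomial on $\mathcal L$. By~\eqref{eq:lead}, each output tends to $0$, $\pm\infty$ or $\pm\varphi_i$, with the case determined by the cell. So its limit is constant on $\mathcal L$. This proves (a), once we check in Step 5 that the sets $\mathcal L$ partition $\mathcal O'$.

\paragraph{Step 5: proof of (c).}
The conclusions of Step 4 are unaffected by a linear change of variables, so we work in the coordinates $z=\Lambda^{-1}N$. The projector $P(z)$ onto $\ker\nabla^2\psi(z)$ is smooth on $\mathcal O'$. For a fixed vector $u$, define
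\[
\Phi_u(z)=z+P(z)u .
\]
Step 4 gives $\nabla\psi\circ\Phi_u=\nabla\psi$. Differentiating,
\begin{equation}\label{eq:chain}
\nabla^2\psi(\Phi_u(z))\;\Phi_u'(z)=\nabla^2\psi(z).
\end{equation}
So the Hessian has rank $\rho$ on all of $\mathcal L$, that is, $\mathcal L\subseteq\mathcal O'$. Its kernel contains the directions of $\mathcal L$, so $P$ is constant on $\mathcal L$. Hence the fibers partition $\mathcal O'$, and $\Phi_u$ is a diffeomorphism of $\mathcal O'$ with inverse $\Phi_{-u}$.

We claim that $\Phi_u$ preserves volume. Fix $z$. The Jacobian $\Phi_u'(z)$ is the identity on the directions of $\mathcal L$. Let $\Delta(u)$ be the determinant of $\nabla^2\psi(\Phi_u(z))$ on their orthogonal complement. Writing~\eqref{eq:chain} in block form gives
\[
\Delta(u)\,\det\Phi_u'(z)=\Delta(0)\ne0 .
\]
Both factors on the left are polynomials in $u$, the first by Step 4. Both are therefore constant, and $\det\Phi_u'(z)=1$.

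Let $\gamma$ be the standard Gaussian density, and let $g\ge0$ be $\F$-measurable. Changing variables on each $\mathcal O'$ gives
\[
\E\Big[g(z)\,e^{\ip{u}{Pz}-\|Pu\|^2/2}\Big]=\int g(z)\,\gamma(\Phi_{-u}(z))\,dz=\E\,g(z).
\]
Both $P$ and $\Pi z$ are $\F$-measurable. So $\E[e^{\ip{u}{Pz}}\mid\F]=e^{\|Pu\|^2/2}$ for every $u$, which proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:rect}}

Assume $\rho\ge1$. Let $W_j\subseteq\R^n$ consist of the $j$th columns of those $w\in W$ whose first $j-1$ columns vanish. Then $\sum_j\dim W_j=\rho$. Lift a basis of each $W_j$ to such elements of $W$, obtaining a basis of $W$. Replace $K$ by $K\,\mathrm{diag}(\delta,\dots,\delta^q)$, divide the basis elements belonging to $W_j$ by $\delta^j$, and let $\delta\to0$. The form $\mathcal T_W$ tends to
\[
\sum_{j\le q}\ip{HK_j}{w_j},\qquad w_j\in W_j ,
\]
where $K_j$ is the $j$th column of $K$.

Since $\sum_{b\le q}1/b\le1+\log q$, there is a $b\le q$ such that the $b$th largest dimension $a$ satisfies $ab\ge\rho/(1+\log q)$. Keep the $b$ largest spaces, and put $H=GH'$ for a generic $G\in\R^{n\times a}$. Then $G^TW_j=\R^a$ for each retained $j$. So the form restricts to a full product of shape $(a,k,b)$, and by (M1) its border rank is at least $\M(a,k,b)$.

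Let $\lambda=(1+\log q)\max\{1,rq/\rho\}$, so that $\lambda a\ge rq/b$. By (M2) and (M3),
\[
\lambda\,\M(a,k,b)\ \ge\ \M(rq/b,k,b)\ \ge\ \M(r,k,q).
\]
This proves the lemma. \qed

\section{Proof of Main Theorems}

In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:gm}, let $m=\lfloor p/2\rfloor$ and $k=p-m$, so that $q\le p\le3m$. A standard Gaussian $n\times p$ matrix has $\sigma_{\min}\ge\sqrt n-\sqrt p-s$ with probability at least $1-e^{-s^2/2}$~\cite{DS}. Since $n\ge16p\ge32$, this gives
\begin{equation}\label{eq:smin}
\Prob(\sigma_{\min}\ge\sqrt n/3)\ge0.9 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The instance.}
Put $r_0=r/40$, $\delta=6/\sqrt{r_0}$ and $\tau^2=e^9\delta^2$. Take independent standard Gaussian matrices $A\in\R^{n\times k}$, $B=[B_1,B_2]\in\R^{k\times(m+q)}$, $Z\in\R^{n\times m}$ and $\epsilon\in\R^{n\times q}$. Independently, let $\Theta\in\R^{m\times q}$ have independent $N(0,\tau^2)$ entries. Set
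\[
X=[A,\ tAB_1+Z],\qquad Y=tAB_2+Z\Theta+\epsilon,\qquad
\beta=\begin{bmatrix}t(B_2-B_1\Theta)\\ \Theta\end{bmatrix}.
\]
Then $Y=X\beta+\epsilon$, and the input has the form~\eqref{eq:mask} with $N=[Z,\ Z\Theta+\epsilon]$.

Let $\widehat\Theta_t$ be the last $m$ rows of $\bh$. The matrix $X(\bh-\beta)$ equals $[A,Z]$ times a matrix whose last $m$ rows are $\widehat\Theta_t-\Theta$. By~\eqref{eq:weak} and~\eqref{eq:smin}, for each $t$, with probability at least $0.4$,
\[
\|\widehat\Theta_t-\Theta\|_F^2\le9pq/r_0\le27mq/r_0 .
\]
With probability at least $0.4$ this holds for infinitely many integers $t$. It then holds for the limit $\widehat\Theta$, which exists almost surely by Lemma~\ref{lem:struct}(a).

Fix a seed and a pair $(A,B)$ for which Lemma~\ref{lem:struct} applies and the conditional probability is still at least $0.4$. Round each entry of $\widehat\Theta$ to the nearest multiple of $r_0^{-1/2}$, and replace infinite entries by $0$. The result is a countably valued statistic $h(N)$, constant on fibers, with
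\begin{equation}\label{eq:succ}
\Prob\big(\|h-\Theta\|_F\le\delta\sqrt{mq}\big)\ge0.4 .
\end{equation}

\paragraph{The information that is needed.}
A ball of radius $\delta\sqrt{mq}$ in $\R^{mq}$ has volume at most $(2\pi e\delta^2)^{mq/2}$. Its prior probability is thus at most $(e\delta^2/\tau^2)^{mq/2}=e^{-4mq}$. Apply the data processing inequality to the event in~\eqref{eq:succ}, comparing the joint law of $(\Theta,h)$ with the product of its marginals. The mutual information satisfies
\begin{equation}\label{eq:fano}
I(\Theta;h)\ge0.4\cdot4mq-\log2\ge mq/2 .
\end{equation}

\paragraph{The information that is available.}
For each value $a$ of $h$, let $f_a(\Theta)=\Prob(h=a\mid\Theta)$. This function is smooth, and is either positive or identically zero. The score of $N$ with respect to $\Theta$ is $Z^T\epsilon$, so $\nabla f_a=\E_\Theta[\mathbf 1_{h=a}Z^T\epsilon]$. The Gaussian logarithmic Sobolev inequality~\cite{Gross} states that
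\[
\E f\log f-\E f\,\log\E f\le\frac{\tau^2}{2}\,\E\frac{\|\nabla f\|^2}{f}.
\]
Summing over $f=f_a$ and applying Jensen's inequality gives
\begin{equation}\label{eq:lsi}
I(\Theta;h)\le\frac{\tau^2}{2}\,\E\big\|\E_\Theta[Z^T\epsilon\mid h]\big\|_F^2
\le\frac{\tau^2}{2}\,\E\big\|\E_\Theta[Z^T\epsilon\mid\F]\big\|_F^2 .
\end{equation}

Let $\rho$ be the largest dimension of $W(N)R=\{wR:w\in W(N)\}$, over $N\in\mathcal O$ and $R\in\R^{(m+q)\times q}$. Fix $\Theta$ and put $z=[Z,\epsilon]$. Then $N=zG$ for an invertible square matrix $G$ depending on $\Theta$. So Lemma~\ref{lem:struct}(c) applies, with $\Pi$ projecting onto $W(N)G^T$.

For a set $J$ of columns of $z$, let $I_J$ be the corresponding coordinate projector. If $|J|\le q$, then
\[
\tr(I_J\Pi)\le\mathrm{rank}(I_J\Pi)\le\rho .
\]
The $(j,l)$ entry of $Z^T\epsilon$ is a centered quadratic form $z^TQz$. Here $4Q^2$ is the projector onto the $j$th column of $Z$ and the $l$th column of $\epsilon$. Sum Lemma~\ref{lem:var} over $(j,l)$, and split the columns of $Z$ into $\lceil m/q\rceil$ groups of size at most $q$. This gives
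\[
\E_\Theta\big\|\E_\Theta[Z^T\epsilon\mid\F]\big\|_F^2
\le\E_\Theta\big[q\tr(I_Z\Pi)+m\tr(I_\epsilon\Pi)\big]
\le(q\lceil m/q\rceil+m)\rho\le5m\rho .
\]
With~\eqref{eq:fano} and~\eqref{eq:lsi}, we obtain $\rho\ge q/(5\tau^2)=c\,rq$.

\paragraph{The cost.}
Take $N$ and $R$ attaining $\rho$. Since $\ip{HK'R^T}{w}=\ip{HK'}{wR}$, the form $\mathcal T_{W(N)R}$ is a restriction of $\mathcal T_{W(N)}$. Lemmas~\ref{lem:struct}(b) and~\ref{lem:rect}, with $k\ge p/2$, give $T\ge c\,\M(r,p,q)/\log(2q)$.

\paragraph{The term $np$.}
Let $\Gamma=40npq/r$, and let $X_0$ be $I_p$ padded with zero rows. Let the first column $b$ of $\beta$ be uniform on $[\sqrt\Gamma+1,\sqrt\Gamma+2]^p$, and let its other columns vanish. For $i>p$ and odd $j<p$, put
\[
X_t=X_0+t\,e_i(b_{j+1}e_j-b_je_{j+1})^T .
\]
Then $X_t\beta=X_0\beta$. The choices of $(i,j)$ modify $(n-p)m$ disjoint pairs of entries, and a run on $(X_0,Y)$ touches at most $2T$ entries.

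Suppose that $T<(n-p)m/4$. Then some pair is touched with probability $1/2-\theta$, where $\theta>0$. Let $\hat b$ be the first column of the output on $(X_0,Y)$. By~\eqref{eq:weak} applied to $X_t$, with probability at least $\theta$,
\[
\|\hat b-b\|^2+t^2(b_{j+1}\hat b_j-b_j\hat b_{j+1})^2\le\Gamma .
\]
These events decrease with $t$. So with positive probability, $\hat b_j\ne0$ and $b_{j+1}\hat b_j=b_j\hat b_{j+1}$. This is impossible, because $b$ has a density given $Y$ and the seed. Hence $T\ge c\,np$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Pad $n$ to a power of two. Let $U$ be an orthonormal basis for the columns of $X$, and let $R$ be any fixed matrix with $U^TR=0$. A randomized Hadamard sketch $S$ with $s\ge Cp\log^2n$ rows, sampled with replacement, can be applied to a vector in $O(n\log n+s)$ steps. With probability at least $0.9$,
\begin{equation}\label{eq:had}
\|U^TS^TSU-I\|_{op}\le\tfrac15,\qquad \|U^TS^TSR\|_F^2\le\frac{Cp\log n}{s}\|R\|_F^2 .
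\end{equation}
These are Lemmas 3--5 of~\cite{DMMS} with different constants. The second bound comes from a second-moment estimate for one column, which sums over columns.

Take such sketches $S_0$ and $S_1$, with $C'p\log^2n$ and $C'r\log^2n$ rows for a large constant $C'$. Write $G_i=(S_iX)^TS_iX$. Form and invert only $G_0$, returning $0$ if it is singular. Then compute
\[
\beta_0=G_0^{-1}(S_0X)^TS_0Y,\qquad
\beta_{j+1}=\beta_j+G_0^{-1}(S_1X)^T(S_1Y-S_1X\beta_j)
\]
for $O(\log n)$ steps. Block inversion of a positive definite matrix costs $p^{\omega+o(1)}$~\cite{BCS}, so the total cost is as stated.

The fitted values do not depend on the basis chosen for the columns of $X$, so take $X=U$. With probability at least $0.8$, both sketches satisfy~\eqref{eq:had}. Then $\|I-G_0^{-1}G_1\|_{op}\le1/2$. For $Y=U\beta_{OLS}+R$, the errors $e_j=\beta_j-\beta_{OLS}$ satisfy
\[
e_0=G_0^{-1}U^TS_0^TS_0R,\qquad e_{j+1}=(I-G_0^{-1}G_1)e_j+G_0^{-1}U^TS_1^TS_1R .
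\]
Thus $\bh=(U^T+\Delta)Y$ for a matrix $\Delta$ with $\Delta U=0$. After $j=O(\log n)$ steps,
\[
\|\Delta R\|_F\le2^{-j}\|e_0\|_F+\tfrac52\|U^TS_1^TS_1R\|_F\le\sqrt{p/r}\,\|R\|_F .
\]
This is (WC). Taking $R=I-UU^T$ instead gives $\|\Delta\|_F^2\le p(n-p)/r$. Since $C_{PE}=1+\|\Delta\|_F^2/p$ and $C_{RE}=1+\|\Delta\|_F^2/(n-p)$, both (PE) and (RE) follow. \qed

\subsection{Proof of Theorem~\ref{thm:gm}}

We may assume that $rq$ exceeds a large constant, since otherwise the bound is trivial. Write $X=[A,Z]$, with $k$ and $m$ columns. For each seed, discard the formulas that are used only on a null set of designs.

\paragraph{Reduction to one linear functional.}
By~\eqref{eq:smin}, with probability at least $0.4$ the algorithm uses a formula whose Hilbert--Schmidt norm satisfies $\|L(X)\|_{HS}^2\le18pq/r$. Let $u=\min(m,q)\ge q/3$. Let $\Gamma\in\R^{m\times q}$ be uniformly distributed among matrices with $u$ singular values equal to one. Its entries are uncorrelated, with variance $u/(mq)$. For each formula $L$, define $w_L(A,Z)\in\R^{n\times q}$ by
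\[
\ip{w_L(A,Z)}{Y}=\ip{\Gamma}{\text{last $m$ rows of }L(X)Y}.
\]
Unbiasedness gives
\begin{equation}\label{eq:unb}
A^Tw_L=0,\qquad Z^Tw_L=\Gamma .
\end{equation}
On the event above, $\E_\Gamma\|w_L\|_F^2\le54u/r$. Put $R_0=\sqrt{540u/r}$. By Markov's inequality, we can fix the seed, $\Gamma$ and $A$ so that, with probability at least $1/3$ over $Z$, some formula has $\|w_L(A,Z)\|_F\le R_0$.

Let $\mathcal S$ be the set of all values $w_L(A,Z')$ of norm at most $R_0$, over the list and over all $Z'$. This set does not depend on $Z$. By~\eqref{eq:unb}, $\ip{Z\Gamma}{w_L(A,Z)}=u$, and so
\begin{equation}\label{eq:sup}
\Prob\Big(\sup_{w\in\mathcal S}\ip{Z\Gamma}{w}\ge u\Big)\ge1/3 .
\end{equation}

\paragraph{Some formula has a Jacobian of large rank.}
Let $\rho$ be the largest rank of the Jacobian $\partial_Zw_L$, over the list and over all designs. For each $L$, the complex Zariski closure $\mathcal V$ of the image of $Z'\mapsto w_L(A,Z')$ is irreducible, of dimension $\rho'\le\rho$. Its degree is at most $D^{\rho'}$. Indeed, $\rho'$ generic hyperplanes pull back to $\rho'$ equations of degree at most $D$. By B\'ezout's inequality their solution set has at most $D^{\rho'}$ irreducible components, and each intersection point accounts for at least one.

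We use Lelong's volume bounds~\cite{Chirka}. Let $\nu(s)$ be the volume of a ball of radius $s$ in $\mathbb C^{\rho'}$. The $2\rho'$-dimensional volume of $\mathcal V$ inside a ball of radius $s$ is at most $\nu(s)\deg\mathcal V$. It is at least $\nu(s)$ if the center lies on $\mathcal V$. By comparing volumes, a maximal $(R_0/n)$-separated subset of $\mathcal S$ has size at most
\[
\mathcal N=e^{crq}D^\rho(3n)^{2\rho},
\]
where $c$ is the constant in the hypothesis.

For each point $w$ of this net, $\ip{Z\Gamma}{w}$ is a centered Gaussian with variance at most $R_0^2$. Also $\E\|Z\Gamma\|_F^2=nu\le n^2/16$, so $\|Z\Gamma\|_F\le n$ with probability at least $0.9$. Hence, with probability at least $0.8$,
\[
\sup_{w\in\mathcal S}\ip{Z\Gamma}{w}\le R_0\big(1+\sqrt{2\log(10\mathcal N)}\big).
\]
Comparing with~\eqref{eq:sup} gives $\sqrt{ur/540}\le1+\sqrt{2\log(10\mathcal N)}$. If the constant in the hypothesis is small enough, it follows that
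\begin{equation}\label{eq:rho}
\rho\ge c\,rq/\log(nD).
\end{equation}

\paragraph{The cost.}
Take a formula $L$ attaining $\rho$, and let $f(A,Z,Y)=\ip{w_L(A,Z)}{Y}$, with $A$ again a variable. Apply the splitting in Step 1 of the proof of Lemma~\ref{lem:struct} directly to the input, with no parameter $t$. Up to a null set, the input space is a countable union of connected open sets, on each of which one path is followed and all gates are analytic.

On one of these sets, the output agrees with $L(X)Y$ on a subset of positive measure, and hence everywhere off the poles. Choose a point $(A_0,Z_0,Y_0)$ there at which $\partial_Zw_L$ has rank $\rho$. Near it, $f$ is computed with at most $3T$ univariate gates. Since $A^Tw_L=0$,
\[
f(A_0+H/s,\ Z_0+V,\ Y_0+sA_0K)=f(A_0+H/s,\ Z_0+V,\ Y_0-HK).
\]
The arguments on the left are affine in $(H,K,V)$. By Lemma~\ref{lem:third}, the trilinear part has rank at most $9T$. As $s\to\infty$, the trilinear part on the right tends to $-\ip{HK}{\partial_Zw_L(A_0,Z_0)V}$. So $\mathcal T_W$ has border rank at most $9T$ for some $W\subseteq\R^{n\times q}$ of dimension $\rho$. Lemma~\ref{lem:rect} and~\eqref{eq:rho} complete the proof. \qed

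\subsection{Proof of Theorem~\ref{thm:lev}}

In this proof the constants $C$ do not depend on $c_0$. Put $k=p-d$ and $n'=n-k$. Take $X=[A,\ tAB+N]$, with $B$ and $N\in\R^{n\times d}$ standard Gaussian. The leverage scores of $X$ are those of $[A,N]$. Let $\xi_i$ be the squared norm of the $i$th row of $N$.

Suppose first that $A$ is $I_k$ padded with zero rows. For $i>k$, the score $\ell_i$ is then a leverage score of a standard Gaussian $n'\times d$ matrix. By the Sherman--Morrison formula and the inverse Wishart law, $\ell_i=\xi_i/(\xi_i+\chi_i)$, where $\chi_i\sim\chi^2_{n'-d}$ is independent of $\xi_i$. The denominator is $\chi^2_{n'}$. So for each $i>k$, with probability at least $0.95$,
\[
n'\ell_i<Cd,\qquad |n'\ell_i-\xi_i|<Cd/\sqrt{n'} .
\]
Now draw $A$ from a density concentrated near this value. By continuity, the same bounds hold with probability at least $0.9$. Hence, for each $t$ and for $i$ uniform on $\{k+1,\dots,n\}$, with probability at least $0.6$,
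\begin{equation}\label{eq:levsucc}
|n'\tilde\ell_i-\xi_i|\le C\sqrt{c_0d}.
\end{equation}
As in the proof of Theorem~\ref{thm:lower}, let $t\to\infty$ and fix the seed and $(A,B)$. Then~\eqref{eq:levsucc} holds with probability at least $0.6$ for estimates that are constant on fibers.

Suppose that $\dim W(N)\le n'd/40$ for all $N\in\mathcal O$. Let $I_i$ be the projector onto row $i$. On each fiber, $\tr(I_i\Pi)\le d/4$ for at least nine tenths of the indices $i>k$. For these, Lemma~\ref{lem:var} gives $\Var(\xi_i\mid\F)\ge d$.

The Carbery--Wright inequality~\cite{CaW} states that a nonzero polynomial $g$ of degree at most two in Gaussian variables satisfies $\Prob(|g|\le\theta\sqrt{\E g^2})\le C\sqrt\theta$. Applying it conditionally on $\F$ shows that~\eqref{eq:levsucc} has probability at most $0.1+Cc_0^{1/4}$. For small $c_0$ this is a contradiction.

So $\dim W(N)>n'd/40\ge nd/80$ for some $N$. Lemma~\ref{lem:struct}(b) and Lemma~\ref{lem:rect}, with $q=d$, $r=n$ and $k\ge p/2$, complete the proof. \qed

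\end{document}
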